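\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,hyperref}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\la}{\left\langle}
\newcommand{\ra}{\right\rangle}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Rin}{R_{\mathrm{int}}}
\newcommand{\Rex}{R_{\mathrm{ext}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Master equations for covariance estimators of Gaussian assets with bounded covariances: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given of Jarosz's master equations for the equal-time and time-lagged covariance estimators of a large Gaussian system. For any covariance function of bounded operator norm, one interpolation and Gronwall's inequality show that the equations give the regularized Green function. For complex assets whose covariance function is also either factorized or bounded below, the regulator is then removed, so that the equations describe the eigenvalues themselves. Earlier proofs base this step on estimates of a smallest singular value; here it is reduced to a known rotation of the Gaussian variables, Jensen's formula and one Gaussian determinant. Finally, for complex assets without temporal correlations, with a convergent distribution of variances of bounded mean, and for lags much shorter than the sample, the equations are solved by a geometric series. This gives Jarosz's radial law, its two radii and, for IID assets, his cubic equation.
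\end{abstract}

\maketitle

\section{Introduction}

When the correlations in a large system are estimated from a time series whose length is comparable with the number of components, noise reshapes the whole spectrum of the estimator. Jarosz~\cite{Jarosz} calculated this spectrum for Gaussian systems, both at equal times and with a time lag. His main result is a set of master equations for a general covariance function, together with their solution in the absence of temporal correlations. The derivation sums planar diagrams and assumes that two limits may be interchanged.

This paper proves the master equations for all covariance functions of bounded norm (Theorem~\ref{t:master}). It justifies the interchange of limits for complex assets under a nondegeneracy condition which holds in all seven Gaussian toy models of~\cite{Jarosz} (Theorem~\ref{t:regulator}). It then obtains the solution for complex, temporally uncorrelated assets of bounded mean variance (Theorem~\ref{t:radial}). Some conditions are unavoidable, as an example in Sec.~\ref{ss:scope} shows.

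\subsection{Covariance estimators and their Green function}

\emph{Assets.} Let $R_{ia}$, for $i=1,\ldots,N$ and $a=1,\ldots,T$, be centered jointly Gaussian complex variables with
\begin{equation}
\la R_{ia}\overline{R_{jb}}\ra=\cC_{ij,ab},\qquad \la R_{ia}R_{jb}\ra=0 .
\end{equation}
The second condition says that their law is ``circular,'' i.e., invariant under multiplication by a common phase. It is in force unless real assets are mentioned. The function $\cC$ is regarded as a nonnegative matrix with row index $(i,a)$ and column index $(j,b)$. Throughout,
\begin{equation}
X_{ia}\equiv R_{ia}/\sqrt T,\qquad n\equiv N+T,\qquad N,T\to\infty,\qquad N/T\to r\in(0,\infty).
\end{equation}
The operator and Hilbert--Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_2$, the singular values are $\sigma_1\ge\sigma_2\ge\ldots$, and $\im B\equiv(B-B^\dagger)/2\ii$.

\emph{Estimators.} For deterministic matrices $E$ ($T\times T$) and $F$ ($N\times N$), put
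\begin{equation}
\mathbf b\equiv XEX^\dagger F .
\end{equation}
The choice $E=1$, $F=1$ gives the equal-time covariance estimator (ETCE) $\mathbf c$. The choice $E_{ab}=\delta_{a+t,b}$, $F=1$ gives the time-lagged covariance estimator (TLCE) $\mathbf c(t)$, called cyclic if the indices are read modulo $T$. The mean spectral density (MSD) of a matrix is the expectation of its normalized eigenvalue counting measure.

\emph{Linearization and regulator.} As in~\cite{Jarosz}, introduce
\begin{equation}\label{e:lin}
L\equiv\begin{pmatrix}0&XE\\X^\dagger F&0\end{pmatrix},\qquad \det(z-L)=z^{T-N}\det(z^2-\mathbf b).
\end{equation}
The MSD $\rho_L$ of $L$ thus determines that of $\mathbf b$. For $z\in\mathbb C$ and $\epsilon>0$, define the $2n\times2n$ matrices
\begin{equation}\label{e:dupl}
W\equiv\begin{pmatrix}L&0\\0&L^\dagger\end{pmatrix},\qquad
Z\equiv\begin{pmatrix}z&\ii\epsilon\\\ii\epsilon&\bar z\end{pmatrix},\qquad
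J\equiv\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\end{equation}
The regularized Green function is the normalized trace of the upper left block of $\la(Z-W)^{-1}\ra$,
\begin{equation}\label{e:g}
g_\epsilon(z)\equiv\frac1n\la\Tr\,(z-L)^\dagger\left[(z-L)(z-L)^\dagger+\epsilon^2\right]^{-1}\ra .
\end{equation}
For the ETCE, $L$ is Hermitian, and one takes instead $W=L$, $Z=x+\ii\epsilon$ with $x$ real, and $J=1$; the MSD follows by Stieltjes inversion. In both cases, $WJ$ is Hermitian and $\im(ZJ)=\epsilon$.

\subsection{Earlier work}

\emph{Time-lagged spectra.} Nowak and Tarnowski~\cite{NT} rederived the cubic equation from the Haagerup--Larsen theorem~\cite{HL}. That identifies the Brown measure of the limiting operator, but convergence of the eigenvalues is a separate question. Bose and Hachem~\cite{BH1} settled it for IID non-real entries and the cyclic estimator, and Yao and Yuan~\cite{YY} for the non-cyclic one. The closest result to the general statement is~\cite{BH2}, on stationary complex Gaussian series. These proofs bound a smallest singular value through compressible and incompressible vectors, nets and small-ball estimates. Reference~\cite{BH2} also uses a separate estimate for the next smallest singular values, and matrix orthogonal polynomials.

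\emph{Polynomials in Gaussian matrices.} Collins, Kitagawa, Miyagawa, Yuan and Zhong~\cite{CKMYZ} proved convergence of the eigenvalue distribution for every polynomial in GUE matrices. They create an independent Ginibre component by a complex rotation, and then prove a least singular value estimate for the rotated model by a covering argument, building on work of Han~\cite{Han1} (see also~\cite{Han2}). Lemma~\ref{l:rot} below is their rotation, applied to the logarithm of a polynomial. These works and those above contain results not pursued here, such as non-Gaussian entries and almost sure convergence.

\emph{What is simplified.} The main point is that the rotated model need not be analyzed. A Ginibre perturbation raises the mean log-determinant by an amount which measures the small singular values of the \emph{unperturbed} matrix (Lemma~\ref{l:gin}, a one-sided form of Gaussian regularization~\cite{Sniady,VZ}). The rotation shows that this amount is small. The two inequalities together control all small singular values at once, uniformly in $N$.

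At fixed regulator, the master equations are a matrix Dyson equation, and statements like Theorem~\ref{t:master} are well known~\cite{HT,AEK,BBvH}. The proof below uses the customary integration by parts and Poincar\'e inequality along a characteristic (cf.~\cite{EHR}), and requires neither uniqueness nor stability of the solution. The parameter $\omega$ of Sec.~\ref{s:toy} is the subordination parameter from the theory of $R$-diagonal operators~\cite{HS,BSS,Zhong}, but no theorem of free probability is used.

\section{Master equations}

\subsection{Outline}

\emph{The equations.} Sort the $2n$ indices in (\ref{e:dupl}) into a spatial sector of size $2N$ and a temporal sector of size $2T$. Put $E_\uparrow\equiv\diag(E,1)$ and $E_\downarrow\equiv\diag(1,E^\dagger)$, and likewise for $F$. Let the maps
\begin{equation}
\cC^N(B)_{ij}\equiv\la XBX^\dagger\ra_{ij}=\frac1T\sum_{a,b}\cC_{ij,ab}B_{ab},\qquad
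\cC^T(B)_{ba}\equiv\la X^\dagger BX\ra_{ba}=\frac1T\sum_{i,j}\cC_{ij,ab}B_{ji}
\end{equation}
act on $2\times2$ block matrices block by block. The master equations for $G=G^N\oplus G^T$ and $\Sigma=\Sigma^N\oplus\Sigma^T$ are
\begin{equation}\label{e:master}
G=(Z-\Sigma)^{-1},\qquad
\Sigma^N=F_\downarrow\,\cC^N(E_\uparrow G^TE_\downarrow)\,F_\uparrow,\qquad
\Sigma^T=E_\downarrow\,\cC^T(F_\uparrow G^NF_\downarrow)\,E_\uparrow .
\end{equation}
For the ETCE, the sectors have sizes $N$ and $T$, and the factors with arrows are absent. In components, these are the equations of Sec.~II~B of~\cite{Jarosz}, with the regulator kept. Call $\Sigma$ ``admissible'' if $\im(\Sigma J)\le0$; this condition selects the physical solution.

\emph{Assumptions.} Two conditions will be used, with a constant $\kappa\ge1$ independent of $N$.

(A) \emph{Boundedness:} $\|\cC\|,\|E\|,\|F\|\le\kappa$.

(B) \emph{Nondegeneracy:} $X=PX_0Q$, where $P,Q$ are deterministic square matrices, possibly singular, and $\sqrt T X_0$ is circular Gaussian with covariance matrix at least $1$. Moreover, $\la\|B\|_2^2\ra\le\kappa n$ for $B=P,Q,E,F,X_0$.

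Given (A), condition (B) holds, with a larger $\kappa$, if $\cC$ is bounded below by a positive constant. It also holds if $\cC_{ij,ab}=C_{ij}A_{ba}$ is factorized: normalize $\|C\|=\|A\|$ and take $P=C^{1/2}$, $Q=A^{1/2}$.

\begin{theorem}\label{t:master}
Assume (A), with complex or real assets, and fix $\epsilon>0$. Both for $\mathbf b$ and for the ETCE, Eqs.~(\ref{e:master}) have a solution with admissible $\Sigma$. Every such solution obeys
\begin{equation}
\left\|\la(Z-W)^{-1}\ra-G\right\|=O(n^{-1/2}),
\end{equation}
uniformly in $z$ (or $x$).
\end{theorem}

The admissible solution is in fact unique~\cite{HRS}, but this will not be needed. In~\cite{Jarosz}, the Green function is defined by taking $N\to\infty$ first and $\epsilon\to0$ second, so Theorem~\ref{t:master} is the statement derived there. It is assumed there that this order of limits yields the MSD. That is the content of the next theorem.

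\begin{theorem}\label{t:regulator}
Assume (B). For every smooth compactly supported $\phi$ on $\mathbb C$,
\begin{equation}
\lim_{\epsilon\to0}\ \sup_N\left|\int\phi\,\dd\rho_L+\frac1\pi\int g_\epsilon\,\partial_{\bar z}\phi\ \dd^2z\right|=0 .
\end{equation}
That is, $\pi^{-1}\partial_{\bar z}g_\epsilon\to\rho_L$ as distributions, uniformly in $N$.
\end{theorem}

\subsection{Fixed regulator: proof of Theorem~\ref{t:master}}

\emph{Step 0: The covariance map.} Write $W=\sum_k\xi_kW_k$ with independent standard real Gaussians $\xi_k$, and set $\cS(B)\equiv\sum_kW_kBW_k$. The only nonzero blocks of $W$ connect the two sectors, and they are $F_\downarrow\diag(X,X)E_\uparrow$ and $E_\downarrow\diag(X^\dagger,X^\dagger)F_\uparrow$. Hence the last two equations of (\ref{e:master}) say that $\Sigma=\cS(G)$.

For any $B$, the trace $\Tr BW$ is a sum of at most four linear forms in $X$ or $X^\dagger$. So (A) gives
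\begin{equation}\label{e:cov}
\sum_k|\Tr BW_k|^2=\la|\Tr BW|^2\ra\le\frac{\kappa_1}n\|B\|_2^2,\qquad \kappa_1\equiv4\kappa^3\sup\frac nT .
\end{equation}
Therefore $\la\|Wv\|^2\ra$ and $\la\|W^\dagger v\|^2\ra$ are at most $2\kappa_1$ for unit vectors $v$. By the Cauchy--Schwarz inequality, $\|\cS(B)\|\le2\kappa_1\|B\|$.

\emph{Step 1: Existence.} If $\Sigma$ is admissible, then $G=(Z-\Sigma)^{-1}$ has $\|G\|\le1/\epsilon$ and $\im(JG)\le0$. Since $\cS(G)J=\sum_k(W_kJ)(JG)(W_kJ)$ with $W_kJ$ Hermitian, $\cS(G)$ is admissible too. Thus $\Sigma\mapsto\cS((Z-\Sigma)^{-1})$ is a continuous self-map of the compact convex set of admissible $\Sigma^N\oplus\Sigma^T$ of norm at most $2\kappa_1/\epsilon$. Brouwer's theorem provides a fixed point.

\emph{Step 2: Interpolation.} Take any admissible $\Sigma$, not necessarily a solution, and let
\begin{equation}
G_s\equiv\left(Z-(1-s)\Sigma-\sqrt s\,W\right)^{-1},\qquad 0\le s\le1 .
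\end{equation}
Then $\|G_s\|\le1/\epsilon$ and $\partial G_s/\partial\xi_k=\sqrt s\,G_sW_kG_s$. Gaussian integration by parts gives
\begin{equation}\label{e:flow}
\frac{\dd}{\dd s}\la G_s\ra=\la G_s\left(\cS(G_s)-\Sigma\right)G_s\ra .
\end{equation}

\emph{Step 3: Fluctuations.} The Poincar\'e inequality $\operatorname{Var}f\le\sum_k\la|\partial f/\partial\xi_k|^2\ra$ and (\ref{e:cov}) give
\begin{equation}\label{e:var}
\operatorname{Var}(\Tr BG_s)\le\frac{\kappa_1}{n\epsilon^4}\|B\|_2^2 .
\end{equation}
Apply this to each entry $\cS(G_s)_{ij}=\sum_{l,m}\la W_{il}W_{mj}\ra(G_s)_{lm}$. The array $\la W_{il}W_{mj}\ra$, with row index $(i,l)$, has at most $4n^2$ rows and norm at most $\kappa_1/n$ by (\ref{e:cov}). The squared moduli of its entries therefore sum to at most $4\kappa_1^2$, and
\begin{equation}
\la\left\|\cS(G_s)-\cS(\la G_s\ra)\right\|_2^2\ra\le\frac{4\kappa_1^3}{n\epsilon^4}.
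\end{equation}

\emph{Step 4: Gronwall's inequality.} Let $\delta(s)\equiv\|\la G_s\ra-G_0\|$. By (\ref{e:flow}) and Steps 0 and 3,
\[
\delta(s)\le\frac1{\epsilon^2}\int_0^s\left(\|\cS(G_0)-\Sigma\|+2\kappa_1\delta(s')+\frac{2\kappa_1^{3/2}}{\epsilon^2\sqrt n}\right)\dd s' .
\]
Consequently, with a constant depending only on $\kappa_1$ and $\epsilon$,
\begin{equation}\label{e:gronwall}
\left\|\la(Z-W)^{-1}\ra-G_0\right\|\le\mathrm{const}\cdot\left(\|\cS(G_0)-\Sigma\|+n^{-1/2}\right),\qquad G_0=(Z-\Sigma)^{-1}.
\end{equation}
For a solution, the first term on the right vanishes. This proves Theorem~\ref{t:master}.

\subsection{Removing the regulator: proof of Theorem~\ref{t:regulator}}

\subsubsection{Two consequences of Jensen's formula}

For a polynomial $f(u)$, the mean of $\log|f|$ over a circle centered at zero is at least $\log|f(0)|$ and does not decrease with the radius. Take $f(u)=p(Y_1+uY_2)$, where $p$ is a holomorphic polynomial and $Y_1,Y_2$ are independent integrable random vectors, with $Y_2$ circular. Then
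\begin{equation}\label{e:drop}
\la\log|p(Y_1+Y_2)|\ra\ge\la\log|p(Y_1)|\ra .
\end{equation}
In words, an independent circular term may be dropped in a lower bound. Recall also that the logarithm of the modulus of a nonzero polynomial in independent real Gaussians is integrable.

\begin{lemma}[cf.~\cite{CKMYZ}]\label{l:rot}
Let $Y,Y',Y''$ be independent copies of a centered Gaussian vector in $\mathbb C^m$, not necessarily circular. If $p$ is a holomorphic polynomial of degree at most $d$ and $s\ge0$, then
\begin{equation}
\la\log\left|p\big(Y+s(Y'+\ii Y'')\big)\right|\ra\le\la\log|p(Y)|\ra+sd .
\end{equation}
\end{lemma}

\emph{Proof.} Let $\sinh\delta=s$, so $\delta\le s$. The function $f(u)=u^d\,p(Y\cos w+Y''\sin w)$ is a polynomial in $u=\ee^{\ii w}$. Real rotations preserve the law of $(Y,Y'')$, so the law of $Y\cos w+Y''\sin w$ depends only on $\im w$. For $|u|=1$ it is the law of $Y$. For $|u|=\ee^{-\delta}$ it is the law of $Y\cosh\delta+\ii Y''\sinh\delta$, which is that of $Y+sY'+\ii sY''$. Compare the means of $\log|f|$ over these two circles and take expectations. $\square$

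\begin{lemma}\label{l:gin}
Let $\Gamma$ be an $N\times T$ matrix of independent circular Gaussians of variance $1$. For every deterministic $T\times N$ matrix $K$ and every $y>0$,
\begin{equation}
\la\log|\det(1-\Gamma K)|^2\ra\ge\sum_j\log^+\!\left(y\,\sigma_j(K)^2\right)-\ee y .
\end{equation}
\end{lemma}

\emph{Proof.} By unitary invariance, take $K$ diagonal with entries $\sigma_j$. Let $m$ be the number of $j$ with $y\sigma_j^2>1$, and let $\Gamma_m,K_m$ be the upper left $m\times m$ corners. Drop the other entries of $\Gamma$ by (\ref{e:drop}), which leaves $\det(1-\Gamma_mK_m)$. As $\Gamma_m$ is circular, the $1$ may be replaced by an independent uniform phase, and then dropped as well. The left side is thus at least
\[
\la\log|\det\Gamma_m|^2\ra+\sum_{j\le m}\log\sigma_j^2 .
\]
By Gram--Schmidt orthogonalization, $|\det\Gamma_m|^2$ is a product over $j\le m$ of factors distributed as sums of $j$ standard exponential variables. Such a sum is at least $j$ times the geometric mean of its terms, and the mean logarithm of each term is $-0.577\ldots>-1$. Hence
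\[
\la\log|\det\Gamma_m|^2\ra\ge\log(m!\,\ee^{-m})\ge m\log y-\ee y,
\]
where the last inequality is $(\ee y)^m/m!\le\ee^{\ee y}$. $\square$

\subsubsection{Small singular values}

For a random matrix $B$ with at most $n$ rows and columns, let
\begin{equation}
\ell(B)\equiv\frac1n\Big\langle\sum_j\log^+\sigma_j(B)\Big\rangle .
\end{equation}

\emph{Step 1: The main estimate.} Fix $z\ne0$. Apply Lemma~\ref{l:rot} to $Y=(X_0,X_0^\dagger)$ and
\[
p(V_1,V_2)=\det\left(z^2-PV_1QEQ^\dagger V_2P^\dagger F\right).
\]
The degree is at most $n$ by the determinant identity in (\ref{e:lin}). Since $p(0)\ne0$, the logarithm of $|p(Y)|=|\det(z^2-\mathbf b)|$ is integrable.

The two components of $Y'+\ii Y''$ are $X_0'+\ii X_0''$ and $(X_0'-\ii X_0'')^\dagger$. The matrices $X_0'\pm\ii X_0''$ are jointly circular Gaussian and uncorrelated, hence independent. By (B), the first is distributed as $\Gamma/\sqrt T$ plus an independent circular Gaussian matrix. Dropping all of the perturbation except $\Gamma$ by (\ref{e:drop}), one is left with
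\[
p\left(X_0+sT^{-1/2}\Gamma,\,X_0^\dagger\right)=p(Y)\det\left(1-sT^{-1/2}\Gamma K\right),\qquad K\equiv QEX^\dagger F(z^2-\mathbf b)^{-1}P .
\]
Lemma~\ref{l:gin}, used conditionally on $X_0$ with $y=sT$, and Lemma~\ref{l:rot} now give
\[
\Big\langle\sum_j\log^+\!\left(s^3\sigma_j(K)^2\right)\Big\rangle-\ee sT\le\la\log\left|\det\left(1-sT^{-1/2}\Gamma K\right)\right|^2\ra\le2sn .
\]
With $\eta=s^{3/2}$, this yields
\begin{equation}\label{e:key}
\ell(\eta K)\le3\eta^{2/3}\qquad\text{for all }N,\ z\ne0,\ \eta>0 .
\end{equation}

\emph{Step 2: From $K$ to the resolvent.} Call a family of random matrices ``tame'' if $\ell(\eta B)\to0$ as $\eta\to0$, uniformly over the family. This is a uniform version of the log-integrability used in~\cite{HS}. Ky Fan's inequalities
\[
\sigma_{2j-1}(B_1B_2)\le\sigma_j(B_1)\sigma_j(B_2),\qquad \sigma_{2j-1}(B_1+B_2)\le\sigma_j(B_1)+\sigma_j(B_2)
\]
imply $\ell(B_1B_2)\le2\ell(B_1)+2\ell(B_2)$ and $\ell(B_1+B_2)\le2\ell(2B_1)+2\ell(2B_2)$. So sums, products and block matrices formed from tame families are tame. The matrices listed in (B) are tame because $\log^+x\le x^2$, and $K$ is tame by (\ref{e:key}). Now
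\begin{align}
z^4(z^2-\mathbf b)^{-1}&=z^2+\mathbf b+\mathbf b(z^2-\mathbf b)^{-1}\mathbf b=z^2+\mathbf b+PX_0\,K\,X_0QEX^\dagger F,\\
z(z-L)^{-1}&=\begin{pmatrix}0&0\\0&1\end{pmatrix}+\begin{pmatrix}z\\X^\dagger F\end{pmatrix}(z^2-\mathbf b)^{-1}\begin{pmatrix}z&XE\end{pmatrix}.
\end{align}
Hence the family $z^5(z-L)^{-1}$, indexed by $N$ and by nonzero $z$ in any bounded set, is tame.

\emph{Step 3: The potential.} Let
\[
U_\epsilon(z)\equiv\frac1{2n}\la\log\det\left[(z-L)(z-L)^\dagger+\epsilon^2\right]\ra .
\]
Then $g_\epsilon=2\partial_zU_\epsilon$ and $2\pi\rho_L=\Delta U_0$. The expression in Theorem~\ref{t:regulator} is therefore $(2\pi)^{-1}|\int(U_\epsilon-U_0)\Delta\phi\,\dd^2z|$. Since $1+\epsilon^2x^2\le(1+\epsilon)\max(1,\epsilon x^2)$,
\begin{equation}
0\le U_\epsilon-U_0\le\frac\epsilon2+\ell\left(\epsilon^{1/2}(z-L)^{-1}\right)\le\frac\epsilon2+\ell\left(\epsilon^{1/4}z^5(z-L)^{-1}\right)+\log^+\frac{\epsilon^{1/4}}{|z|^5}.
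\end{equation}
By Step 2, the integral of the right side over a bounded set tends to zero uniformly in $N$. This proves Theorem~\ref{t:regulator}.

\subsection{Scope of the assumptions}\label{ss:scope}

\emph{Modifications of small rank.} If $X$ or $E$ is changed by a matrix of rank $k$, then $(Z-W)^{-1}$ changes by a matrix of rank at most $4k$ and norm at most $2/\epsilon$. Hence
\begin{equation}\label{e:rank}
g_\epsilon\ \text{ changes by at most }\ \frac{8k}{n\epsilon}.
\end{equation}
Theorem~\ref{t:regulator} does not require (A). A small fraction of large variances can therefore be cut off before the master equations are applied.

\emph{The models of~\cite{Jarosz}.} In Toy Models 1, 2a, 3, 4a and 4b, $\cC$ is bounded above and below. Toy Model 2b, with power-law variances of finite mean, satisfies (B) and is covered by Theorem~\ref{t:radial}. Toy Model 4c is a vector autoregression with a market mode, and satisfies (A) after a modification of rank two. It satisfies (B) as well: multiplying the market row by $\sqrt N$ gives an autoregression with a bounded coefficient matrix, noise covariance at least $1$ and bounded mean variance, and its covariance is bounded below.

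\emph{A counterexample.} Let $N=T$ and $X=\xi\cdot1$ with a single standard circular Gaussian $\xi$. The ETCE then has the same scalar solution of (\ref{e:master}) as for IID assets, yet its MSD is the exponential law of $|\xi|^2$. So (A) cannot simply be omitted from Theorem~\ref{t:master}. For the same $X$, the non-cyclic $\mathbf c(1)$ is nilpotent, whereas all eigenvalues of the cyclic one have modulus $|\xi|^2$. By (\ref{e:rank}), their $g_\epsilon$ agree as $N\to\infty$. So the lower bound in (B) cannot simply be omitted from Theorem~\ref{t:regulator}.

\section{Toy models without temporal correlations}\label{s:toy}

\subsection{Outline}

\emph{Definition.} In this Section the assets are complex, and
\begin{equation}\label{e:white}
\cC_{ij,ab}=C_{ij}\delta_{ab},\qquad \Tr C\le\kappa N,\qquad t\ge1,\qquad t/T\to0 .
\end{equation}
The eigenvalue distribution of $C$ is assumed to converge weakly to $\nu\ne\delta_0$. Write $m_k\equiv\int v^k\dd\nu(v)$ and $M_C(w)\equiv\int v\,(w-v)^{-1}\dd\nu(v)$.

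\emph{The equal-time spectrum.} The classical Mar\v{c}enko--Pastur theorem~\cite{MP,SB} states that the eigenvalue distribution of $X^\dagger X$ converges to a probability measure $\mu$ on $[0,\infty)$, whose transform $G_\mu(w)\equiv\int(w-\lambda)^{-1}\dd\mu(\lambda)$ satisfies
\begin{equation}\label{e:MP}
w=\frac1{G_\mu(w)}+r\int\frac{v\,\dd\nu(v)}{1-vG_\mu(w)},\qquad\im w>0 .
\end{equation}
The $M$-transform of the ETCE is defined by $rM_{\mathbf c}(w)\equiv wG_\mu(w)-1$. In these terms, (\ref{e:MP}) reads $M_{\mathbf c}=M_C\big(w/(1+rM_{\mathbf c})\big)$.

\emph{The radii.} Put
\begin{equation}\label{e:radii}
\Rex^2\equiv r^2m_1^2+rm_2,\qquad
\Rin^2\equiv rf^3\int\frac{v\,\dd\nu(v)}{(f+v)^2},\quad\text{where}\quad r\int\frac{v\,\dd\nu(v)}{f+v}=1,\quad f>0 .
\end{equation}
Such an $f$ exists, and is unique, exactly when $r\,\nu\{v>0\}>1$; otherwise put $\Rin\equiv0$. The value $\Rex=\infty$ is allowed.

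\begin{theorem}\label{t:radial}
Under the assumptions of this Section, the MSD of $\mathbf c(t)$, cyclic or not, converges weakly to a rotationally symmetric probability measure. Let $1+M$ be its mass in the centered disk of radius $R>0$. Then $M=-1/r$ for $R\le\Rin$ and $M=0$ for $R\ge\Rex$. In between, $M$ is the unique solution in $(-1/r,0)$ of
\begin{equation}\label{e:radial}
M=\re M_{\mathbf c}(\ii y),\qquad y=R\sqrt{-1-\frac1{rM}} .
\end{equation}
\end{theorem}

With $M_{\mathbf c}(\ii y)=M+\ii m$, Eq.~(\ref{e:MP}) turns this into the equation of~\cite{Jarosz} for arbitrary $C$,
\begin{equation}
M+\ii m=M_C\left(\frac{y}{rm-\ii(1+rM)}\right).
\end{equation}

\subsection{Borderline of the mean spectral domain}

\emph{Truncation.} Write $X=C^{1/2}X_0$ with IID entries in $X_0$. Replacing $C$ by $\min(C,\epsilon^{-2})$ modifies $X$ by a matrix of rank at most $\kappa\epsilon^2N$. Denote the corresponding limits by $\nu_\epsilon$ and $\mu_\epsilon$. By monotonicity and interlacing of eigenvalues, $\mu_\epsilon$ increases stochastically and converges weakly to $\mu$ as $\epsilon\to0$.

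\emph{The radii as moments of $\mu$.} The expressions (\ref{e:radii}) are equivalent to
\begin{equation}\label{e:radiimu}
\Rex^2=\int\lambda^2\,\dd\mu,\qquad \Rin^{-2}=\int\lambda^{-2}\,\dd\mu .
\end{equation}
For compactly supported $\nu$, expanding (\ref{e:MP}) at $w=\infty$ shows that $\mu$ has mean $rm_1$ and variance $rm_2$. Truncation and monotone convergence extend this to all $\nu$ considered here. This proves the first formula, and shows that $\mu$ is not a point mass.

For the second, let $f_x\equiv-1/G_\mu(-x)$ for $x>0$. Equation (\ref{e:MP}), continued to $w=-x$, and its derivative give
\[
r\int\frac{v\,\dd\nu}{f_x+v}=1-\frac x{f_x},\qquad
\left(\int\frac{\dd\mu}{(x+\lambda)^2}\right)^{-1}=f_x^2\left(1-r\int\frac{v^2\,\dd\nu}{(f_x+v)^2}\right).
\]
As $x\to0$, $f_x$ decreases. If its limit is zero, these identities give $r\,\nu\{v>0\}\le1$ and $\int\lambda^{-2}\dd\mu=\infty$. Otherwise the limit is the $f$ of (\ref{e:radii}), and the second identity tends to $\Rin^2$.

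\subsection{Mean spectral density: proof of Theorem~\ref{t:radial}}

\emph{Step 0: Reductions.} Condition (B) holds, so by Theorem~\ref{t:regulator} it is enough to compute $g_\epsilon$. By (\ref{e:rank}), one may take the shift cyclic and $C$ truncated as above, at a cost of $O(\epsilon)$ as $N\to\infty$, uniformly in $z$. From now on, $g_\epsilon$ refers to this model.

For $z=|z|\ee^{\ii\theta}$, conjugation by $\diag(1,\ee^{-\ii\theta})$ turns $\ee^{-\ii\theta}L$ into the linearization with $\ee^{-2\ii\theta}E$ in place of $E$. To compute $zg_\epsilon(z)$, one may therefore take $z>0$ and multiply $E$ by a phase. By unitary invariance, $C$ and $E$ may also be taken diagonal, with entries denoted by $v$ and $u$, where $|u|=1$. The only property of $E$ to be used is
\begin{equation}\label{e:moments}
\sum_uu^k=0\qquad\text{for }0<|k|<T/t .
\end{equation}

\emph{Step 1: One real parameter.} Let $q\equiv z+\ii\epsilon$. For $\omega\ge0$, define
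\begin{equation}\label{e:gamma}
\gamma\equiv qG_{\mu_\epsilon}\big(\ii(\omega+\epsilon)q\big)=\int\frac{\dd\mu_\epsilon(\lambda)}{\ii(\omega+\epsilon)-\lambda/q},\qquad
h\equiv\ii(\omega+\epsilon)-\frac1\gamma=r\int\frac{v\,\dd\nu_\epsilon(v)}{q-v\gamma}.
\end{equation}
The last equality is (\ref{e:MP}). The integrals show that $\im\gamma<0$, $|\gamma|\le1/(\omega+\epsilon)$ and $\im h\le0$. Choose $\omega>0$ such that
\begin{equation}\label{e:omega}
-\im\gamma=\frac\omega{\omega^2+z^2}.
\end{equation}
This is possible because the left side is the larger one near $\omega=0$ and the smaller one for $\omega>z^2/\epsilon$.

\emph{Step 2: The solution.} Represent a complex number $\zeta$ by the $2\times2$ matrix
\[
\hat\zeta\equiv\begin{pmatrix}\re\zeta&\ii\im\zeta\\\ii\im\zeta&\re\zeta\end{pmatrix};
\]
this respects sums and products. Pair each index in (\ref{e:dupl}) with its duplicate, so that $Z$ is a direct sum of copies of $\hat q$. Take
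\begin{equation}\label{e:ansatz}
\Sigma^N=\bigoplus_vv\hat\gamma,\qquad\Sigma^T=\bigoplus_u\diag(1,\bar u)\,\hat h\,\diag(u,1).
\end{equation}
This is admissible because $\im\gamma,\im h\le0$. The spatial blocks of $G_0=(Z-\Sigma)^{-1}$ represent the numbers $1/(q-v\gamma)$. Since $\ii\epsilon-h=1/\gamma-\ii\omega$, its temporal blocks $G_u$ satisfy
\[
H_u\equiv\diag(u,1)\,G_u\diag(1,\bar u)=\left(\hat\gamma^{-1}+V_u\right)^{-1}=\hat\gamma-\hat\gamma\left(V_u^{-1}+\hat\gamma\right)^{-1}\hat\gamma,\qquad
V_u\equiv\begin{pmatrix}z\bar u&-\ii\omega\\-\ii\omega&zu\end{pmatrix}.
\]
Condition (\ref{e:omega}) says precisely that the last matrix to be inverted is diagonal,
\[
V_u^{-1}+\hat\gamma=\diag(\beta u+\alpha,\ \beta\bar u+\alpha),\qquad\alpha\equiv\re\gamma,\qquad\beta\equiv\frac z{\omega^2+z^2}.
\]
Moreover, $\im(1/\gamma)=\omega+\epsilon-\im h>\omega$. By (\ref{e:omega}), this means $|\gamma|^2<1/(\omega^2+z^2)$, i.e., $|\alpha|<\beta$. Hence $(\beta u+\alpha)^{-1}$ is a convergent geometric series in $\bar u$ without a constant term, and (\ref{e:moments}) gives
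\begin{equation}
\frac1T\sum_uH_u\to\hat\gamma .
\end{equation}
By (\ref{e:master}), $\cS(G_0)$ has the form (\ref{e:ansatz}), with $\hat\gamma$ replaced by $T^{-1}\sum_uH_u$ and $h$ replaced by $T^{-1}\sum_vv/(q-v\gamma)$. The latter tends to $h$ by (\ref{e:gamma}). So $\|\cS(G_0)-\Sigma\|\to0$, and (\ref{e:gronwall}) shows that $\lim_Ng_\epsilon$ may be computed from $G_0$.

\emph{Step 3: The trace.} One has
\[
\frac q{q-v\gamma}=1+\frac{v\gamma}{q-v\gamma},\qquad z[G_u]_{11}=z\bar u[H_u]_{11}=1+\big[\widehat{(h-\ii\epsilon)}H_u\big]_{11}.
\]
Summing the upper left entries over both sectors gives
\begin{equation}\label{e:trace}
(1+r)\lim_{N\to\infty}zg_\epsilon(z)=\re\left[\frac zq\big(r-1+\ii(\omega+\epsilon)\gamma\big)+\ii\omega\gamma\right]=r-1+\frac{2\omega^2}{\omega^2+z^2}+O(\epsilon/z).
\end{equation}
The error term uses $|z/q-1|\le\epsilon/z$ and $-\im\gamma\le1/(2z)$. The middle expression is bounded in modulus by $r+3$ for all $z$ and $\epsilon$.

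\emph{Step 4: The limit $\epsilon\to0$.} Put $R=z^2$ and $y=\omega z$. At fixed $\omega>0$, $\gamma$ tends to $zG_\mu(\ii y)$. So $\omega$ times the difference of the two sides of (\ref{e:omega}) tends to
\begin{equation}\label{e:psi}
\int\frac{y^2\,\dd\mu}{y^2+\lambda^2}-\frac{y^2}{y^2+R^2}=\frac{y^2\psi(y)}{(y^2+R^2)^2},\qquad
\psi(y)\equiv\int\left[R^2-\lambda^2+\frac{(R^2-\lambda^2)^2}{y^2+\lambda^2}\right]\dd\mu .
\end{equation}
The integrand is bounded for each $y>0$. Since $\mu$ is not a point mass, $\psi$ decreases strictly. By (\ref{e:radiimu}), its limits at $0$ and $\infty$ are $R^2(R^2/\Rin^2-1)$ and $R^2-\Rex^2$. Hence there is $y_*\in[0,\infty]$ such that $\psi>0$ below $y_*$ and $\psi<0$ above it. It depends continuously on $R$, is zero exactly for $R\le\Rin$, and is infinite exactly for $R\ge\Rex$.

These signs, the signs noted after (\ref{e:omega}), and the intermediate value theorem allow the root of (\ref{e:omega}) to be chosen so that $\omega z\to y_*$. Define $M(R)$ by $rM\equiv-R^2/(y_*^2+R^2)$. Then (\ref{e:trace}) gives, for every complex $z\ne0$,
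\begin{equation}
\lim_{\epsilon\to0}\lim_{N\to\infty}zg_\epsilon(z)=\Phi(|z|)\equiv1+\frac{2r}{1+r}M(|z|^2).
\end{equation}
Also, $r\re M_{\mathbf c}(\ii y)=\int y^2(y^2+\lambda^2)^{-1}\dd\mu-1$, so (\ref{e:radial}) is equivalent to $\psi(y)=0$. Thus $M(R)$ is the function described in the theorem.

\emph{Step 5: The measure.} By Theorem~\ref{t:regulator}, and dominated convergence with the bound from Step 3,
\[
\int\phi\,\dd\rho_L\to-\frac1\pi\int\frac{\Phi(|z|)}z\,\partial_{\bar z}\phi\ \dd^2z=-\int_0^\infty\Phi(x)\,\phi_0'(x)\,\dd x,
\]
where $\phi_0(x)$ is the mean of $\phi$ over the circle of radius $x$. The measures $\rho_L$ are tight, because their second moments are at most $\la\|L\|_2^2\ra/n\le2\kappa$. They therefore converge weakly to the rotationally symmetric law with radial distribution function $\Phi$. By (\ref{e:lin}), the limiting mass of the MSD of $\mathbf c(t)$ in the disk of radius $R$ is
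\[
\frac{(1+r)\Phi(\sqrt R)-(1-r)}{2r}=1+M(R).
\]
This proves Theorem~\ref{t:radial}.

\subsection{IID assets: the cubic equation}

Let $C=1$; for $C=\sigma^2$, replace $R$ by $R/\sigma^2$. With $\zeta=M_{\mathbf c}(\ii y)=M+\ii m$, Eq.~(\ref{e:MP}) becomes $r\zeta+1+r+1/\zeta=\ii y$. Its real and imaginary parts give
\[
m^2=-\frac{M(1+M)(1+rM)}{1+r+rM},\qquad y=\frac{m(1+r+2rM)}M .
\]
As $y>0$, one has $m\ne0$, and hence $M>-1$. Substituting into $R^2=-y^2rM/(1+rM)$ yields
\begin{equation}\label{e:cubic}
R^2=\frac{r(1+M)(1+r+2rM)^2}{1+r+rM}.
\end{equation}
Expanded, this is the cubic equation of~\cite{Jarosz},
\begin{equation}
4r^3M^3+4r^2(1+2r)M^2+r\left[(1+r)(1+5r)-R^2\right]M+(1+r)\left[r(1+r)-R^2\right]=0 .
\end{equation}
The right side of (\ref{e:cubic}) increases strictly on $\max(-1,-1/r)<M<0$, which identifies the root. The radial density is $\dd M/\dd R$. The radii are $\Rex^2=r(1+r)$ and, for $r>1$, $\Rin^2=(r-1)^3/r$. In the latter case there is also a mass $1-1/r$ at zero.

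\section{Conclusions}

\subsection{Summary}

The result of~\cite{Jarosz} has been reduced to three short computations. The interpolation (\ref{e:flow}) replaces the sum over planar diagrams, for bounded covariances. The estimate (\ref{e:key}) replaces the analysis of small singular values, for nondegenerate complex assets; it requires neither stationarity nor invertibility of $E$ and $F$. Under (\ref{e:white}), a geometric series solves the equations, and the sign of one monotone function selects the branch.

\subsection{Open problems}

For real assets, and for bounded covariance functions which violate (B), the master equations are proved here with the order of limits used in~\cite{Jarosz}, but the limits have not been interchanged. It would be useful to extend (\ref{e:key}) to these cases. The free L\'evy extension in~\cite{Jarosz} has not been treated. Neither have the statements presented there as conjectures, such as the scalar equation for diagonal temporal covariances and the profile of the density at the borderline.

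\end{document}
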